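# SIGMOID GATE CONSISTENCY BY ONE INTEGRATION BY PARTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pathwise differentiation through a hard contact switch loses a boundary integral. A recent theorem says that a sigmoid gate restores this integral in expectation as the gate hardens, even when the return is nonlinear in the activation. Its proof slices noise space into level sets and establishes the regularity of the slice integrals in local coordinates. We give a three-step proof under the same hypotheses, in which the switching surface is the only level set that appears. All positive powers of the gate converge to the same indicator, so one integration by parts settles every polynomial integrand. The gate is monotone, so a continuous integrand can be squeezed between polynomial ones. The tools are the divergence theorem, Weierstrass approximation and dominated convergence. The argument also yields the transport identity, consistency of the full smoothed gradient, and the leading constant of the second moment.

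## 1 INTRODUCTION

The return of a contact rollout can jump across a surface in noise space. The gradient of the expected return then contains an integral over that surface, which first-order estimators omit (Lee et al., 2018; Suh et al., 2022). One can estimate the missing part separately (Scheffler et al., 2026), or soften the switch, as Schwarke et al. (2025) do by multiplying the contact impulse by a sigmoid of the gap. Anonymous (2026, Theorem 1) proves that the derivative through such a gate converges in expectation to the missing integral. The return may be nonlinear in the activation, the gap is only $C^1$, and near the surface the density and the gated return need only be continuous in the noise. This is the theorem we reprove.

The existing proof works level by level. It applies the co-area formula in a tube around the surface, and must then show that the integrals over nearby level sets are uniformly bounded and continuous at level zero. That takes straightening charts, a partition of unity, and an identity between Jacobians and area elements. Slicing and straightening are also the standard ways to treat a delta function of a level-set function (Hörmander, 1990, Section 6.1; Milcent, 2008, Lemma 4). Other consistency results for sigmoids have different hypotheses. Yang & Zhang (2026) treat returns affine in the activation under Gaussian noise. Wagner et al. (2024) treat programs with smooth primitives and Schwartz densities, where the parameter acts through a diffeomorphism.

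We instead move the derivative off the gate, using two borrowed ideas. The first is to test $\nabla u$ against functions of both $\xi$ and the value $u(\xi)$, and to identify the limit by the chain rule. It comes from the theory of functions of bounded variation (Vol'pert, 1967), where the resulting measures are called liftings (Jerrard & Jung, 2004; Rindler & Shaw, 2015). The continuity theorem for liftings assumes convergence of total variations, which here would itself need proof, and we do not use it. The second idea is Karamata's (1930): compute a limit on powers, then extend it by positivity and one-sided polynomial approximation.

**Contributions.** *A short proof.* We combine these ideas to prove gate consistency at full strength (Theorem 1). The whole proof is Appendix A, and it uses no lemma of Anonymous (2026). *Consequences.* The same argument allows the parameter to move while the gate hardens, which gives the transport identity without differentiating a moving domain (Corollary 1). It also gives the leading second-moment constant without extra smoothness (Corollary 2).

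## 2 BACKGROUND

### 2.1 SETUP

The setting and both assumptions are those of Anonymous (2026). The parameter is $\theta\in\mathbb R^d$, and the noise $\xi\in\mathbb R^m$ has probability density $p$. The sign of a gap $g(\theta,\xi)$ chooses between two returns:
$$L=L^+\mathbf 1\{g>0\}+L^-\mathbf 1\{g<0\},\qquad F(\theta)=\mathbb E[L(\theta,\xi)].$$
Fix a base point $\theta_0$.

**Assumption 1** (One regular switching surface). The density $p$ is bounded and vanishes outside a compact set $K$. The functions $g,L^+,L^-$ are $C^1$ on $\Theta\times U$, where $\Theta\ni\theta_0$ is open and $U\supset K$ is open and bounded. With $\Sigma=\{\xi\in U:g(\theta_0,\xi)=0\}$, the gradient $\nabla_\xi g(\theta_0,\cdot)$ has no zero on $K\cap\Sigma$, and $p$ is continuous on a neighborhood of $K\cap\Sigma$.

Let $\mathcal H^{m-1}$ denote surface measure, which is counting measure if $m=1$. The *boundary term*, with its integrand taken at $\theta_0$, is
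$$B=\int_\Sigma (L^+-L^-)\,\frac{\nabla_\theta g}{\|\nabla_\xi g\|}\,p\,d\mathcal H^{m-1}. \tag{1}$$

### 2.2 TWO CLASSICAL TOOLS

*The divergence theorem* (Hörmander, 1990, Section 3.1). Let $V\subset\mathbb R^m$ be open, and let $h\in C^1(V)$ have nowhere vanishing gradient. The $C^1$ hypersurface $\{h=0\}$ is Lebesgue-null, and its compact subsets have finite surface measure. For every $C^1$ vector field $X$ with compact support in $V$,
$$\int_{\{h<0\}}\operatorname{div}X\,d\xi=\int_{\{h=0\}}X\cdot\frac{\nabla h}{\|\nabla h\|}\,d\mathcal H^{m-1}. \tag{2}$$

*Weierstrass approximation* (Rudin, 1976, Theorem 7.32). A continuous function on a compact subset of a Euclidean space is a uniform limit of polynomials. We apply this to vector fields one component at a time.

### 2.3 THE SIGMOID GATE

The gate of sharpness $\kappa>0$ is $a_\kappa(s)=1/(1+e^{\kappa s})\in(0,1)$. For $s\neq0$ it tends to $\mathbf 1\{s<0\}$ as $\kappa\to\infty$, and
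$$a_\kappa'=-\kappa\,a_\kappa(1-a_\kappa)<0,\qquad |a_\kappa'(s)|\le\kappa e^{-\kappa|s|}. \tag{3}$$

## 3 GATE CONSISTENCY

### 3.1 THE GATE TERM

**Assumption 2** (Local gated form). For $\theta\in\Theta$ and $\xi$ in a neighborhood of $K$, the smoothed return is $L_\kappa(\theta,\xi)=\Lambda(a_\kappa(g(\theta,\xi)),\theta,\xi)$. Both $\Lambda(a,\theta,\xi)$ and $\partial_a\Lambda$ are continuous on $[0,1]\times\Theta\times U$, and
$$\Lambda(0,\theta_0,\xi)=L^+(\theta_0,\xi),\qquad \Lambda(1,\theta_0,\xi)=L^-(\theta_0,\xi)\qquad(\xi\in\Sigma). \tag{4}$$

The original assumption also lists bounds on $\partial_a\Lambda$ and $\nabla_\theta g$, which follow from compactness. The *gate term* is the part of the parameter derivative that passes through the activation:
$$Z_\kappa(\theta,\xi)=\partial_a\Lambda\big(a_\kappa(g),\theta,\xi\big)\,a_\kappa'(g)\,\nabla_\theta g,\qquad g=g(\theta,\xi). \tag{5}$$

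### 3.2 CONVERGENCE TO THE BOUNDARY TERM

**Theorem 1** (Anonymous, 2026). *Under Assumptions 1 and 2,*
$$\lim_{\kappa\to\infty}\mathbb E[Z_\kappa(\theta_0,\xi)]=B.$$

*Proof idea.* Put $u=a_\kappa(g(\theta_0,\cdot))$. Near $K\cap\Sigma$, each component of $Z_\kappa p$ equals $-Y(u,\xi)\cdot\nabla_\xi u$ for a continuous field $Y$ that does not depend on $\kappa$. When $Y$ is a polynomial, write $u^k\nabla_\xi u=\nabla_\xi(u^{k+1})/(k+1)$ and integrate by parts. The integrand is now bounded uniformly in $\kappa$, and the limit is a flux through $\Sigma$ with weight $1/(k+1)=\int_0^1a^k\,da$. For general $Y$, note that $-\nabla_\xi u$ points along $\nabla_\xi g$. Pushing $Y$ in that direction can only increase the integral, and a small push leaves room to make $Y$ a polynomial. Appendix A gives the full proof.

*Remark 1 (Where the work went).* The original proof rests on its Proposition 4, which gives a uniform bound and a continuity property for integrals over the level sets $\{g=s\}$. Neither is needed here. Continuity in $s$ is replaced by pointwise convergence of $u^{k+1}$, and the uniform bound is replaced by the sign of $a_\kappa'$. We use no co-area formula, chart, Jacobian or change of variables. The only geometric input is (2), applied on the fixed surface $\Sigma$ to a smooth field, after the limit in $\kappa$ has been taken.

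## 4 CONSEQUENCES

Both corollaries are proved in Appendix B, and neither is needed for Theorem 1. Write $\nabla_\theta L=\nabla_\theta L^+\mathbf 1\{g>0\}+\nabla_\theta L^-\mathbf 1\{g<0\}$ for the hard pathwise gradient.

**Corollary 1** (Transport identity and full gradient).

*(i) Under Assumption 1, $F$ is Fréchet differentiable at $\theta_0$, and $\nabla F(\theta_0)=\mathbb E[\nabla_\theta L(\theta_0,\xi)]+B$.*

*(ii) Suppose also that Assumption 2 holds, that $\partial_\theta\Lambda$ exists and is jointly continuous, and that $\Lambda(0,\cdot,\cdot)=L^+$ and $\Lambda(1,\cdot,\cdot)=L^-$ near $\{\theta_0\}\times K$. Then*
$$\mathbb E[\nabla_\theta L_\kappa(\theta,\xi)]\to\nabla F(\theta_0)\qquad\text{as }(\kappa,\theta)\to(\infty,\theta_0).$$

Anonymous (2026) proves (i) for directional derivatives and (ii) at $\theta=\theta_0$, as Proposition 1 and Corollary 2 there. In (ii), no relation between $\kappa$ and $\|\theta-\theta_0\|$ is required.

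**Corollary 2** (Second moment). *Under Assumptions 1 and 2, with everything evaluated at $\theta_0$,*
$$\lim_{\kappa\to\infty}\frac{\mathbb E\|Z_\kappa\|^2}{\kappa}=\int_\Sigma\Big(\int_0^1a(1-a)(\partial_a\Lambda)^2\,da\Big)\frac{\|\nabla_\theta g\|^2}{\|\nabla_\xi g\|}\,p\,d\mathcal H^{m-1}.$$

Under these assumptions Anonymous (2026) states the bound $O(\kappa)$. The constant appears there under an additional $C^2$ hypothesis on the level-set integrals.

## 5 LIMITATIONS

(L1) *No rate.* The approximation step is qualitative. We do not reprove the finite-$\kappa$ expansions that Anonymous (2026) obtains under extra smoothness.

(L2) *Monotone gates.* The squeeze uses $a_\kappa'\le0$. A gate that overshoots would need a further estimate.

(L3) *Same scope.* Like the original theorem, the result concerns one regular surface and compactly supported noise, and it takes the gated form as a hypothesis.

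## 6 CONCLUSION

Gate consistency rests on two properties of the sigmoid: its powers share one limit, and its derivative has one sign. The first gives the boundary integral for polynomial fields, and the second extends it to continuous fields. The level sets near the switching surface need not be studied.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been machine-checked.

## A PROOF OF THEOREM 1

*Proof.* Evaluate everything at $\theta_0$, and write $\nabla=\nabla_\xi$ and $u=a_\kappa(g)$. The compact set $K\cap\Sigma$ has an open neighborhood $V\subset U$ on which $p$ is continuous and $\nabla g\neq0$. Put $\nu=\nabla g/\|\nabla g\|$ on $V$. Choose a smooth cutoff $0\le\chi\le1$, with compact support $S\subset V$, that equals $1$ on an open set $O\supset K\cap\Sigma$. For continuous $Y:[0,1]\times S\to\mathbb R^m$, define the linear functionals
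$$T_\kappa(Y)=-\int_S\chi\,Y(u,\xi)\cdot\nabla u\,d\xi,\qquad T(Y)=\int_{\Sigma\cap S}\chi\int_0^1Y(a,\xi)\cdot\nu\,da\,d\mathcal H^{m-1}.$$
We show that $T_\kappa(Y)\to T(Y)$, and then choose $Y$.

*Step 1: polynomial fields.* By linearity, take $Y=a^kQ(\xi)$ with $k\ge0$ and $Q$ a polynomial field. The functions $u^{k+1}$ lie in $[0,1]$ and tend to $\mathbf 1\{g<0\}$ on $V\setminus\Sigma$, hence almost everywhere on $V$. Integration by parts, dominated convergence and (2) give, in that order,
$$T_\kappa(Y)=\int_V\frac{u^{k+1}}{k+1}\operatorname{div}(\chi Q)\,d\xi\;\longrightarrow\;\int_{V\cap\{g<0\}}\frac{\operatorname{div}(\chi Q)}{k+1}\,d\xi=\int_{\Sigma\cap S}\frac{\chi\,Q\cdot\nu}{k+1}\,d\mathcal H^{m-1}=T(Y).$$

*Step 2: continuous fields.* Given $Y$ and $\varepsilon>0$, choose a polynomial field $P(a,\xi)$ with
$$\|P-(Y+\varepsilon\nu)\|\le\varepsilon\quad\text{on }[0,1]\times S.$$
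Then $P\cdot\nu\ge Y\cdot\nu$ and $\|P-Y\|\le2\varepsilon$. Since $-\nabla u=-a_\kappa'(g)\nabla g$ is a nonnegative multiple of $\nu$, we have $T_\kappa(Y)\le T_\kappa(P)$ for every $\kappa$. By Step 1,
$$\limsup_{\kappa\to\infty}T_\kappa(Y)\le T(P)\le T(Y)+2\varepsilon\,\mathcal H^{m-1}(\Sigma\cap S).$$
Letting $\varepsilon\to0$, and applying the result also to $-Y$, gives $T_\kappa(Y)\to T(Y)$.

*Step 3: the gate term.* Let $w$ be a continuous real function on $[0,1]\times U$. The field $Y=-w\,p\,\nabla g/\|\nabla g\|^2$ is continuous on $[0,1]\times S$, and
$$\mathbb E[w(u,\xi)\,a_\kappa'(g)]=T_\kappa(Y)+\int_{K\setminus O}(1-\chi)\,w(u,\xi)\,a_\kappa'(g)\,p\,d\xi.$$
The compact set $K\setminus O$ misses $\Sigma$, so $|g|\ge\delta$ on it for some $\delta>0$. As $w$ is bounded on $[0,1]\times K$, the last integral is $O(\kappa e^{-\kappa\delta})$ by (3). Step 2 therefore gives
$$\mathbb E[w(u,\xi)\,a_\kappa'(g)]\;\longrightarrow\;T(Y)=-\int_\Sigma\Big(\int_0^1w(a,\xi)\,da\Big)\frac{p}{\|\nabla g\|}\,d\mathcal H^{m-1}, \tag{6}$$
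where we used $\chi p=p$ on $\Sigma$. Now take $w=\partial_a\Lambda\;\partial_{\theta_i}g$. The left side of (6) is the $i$th component of $\mathbb E[Z_\kappa]$. By (4), $-\int_0^1w\,da=(L^+-L^-)\,\partial_{\theta_i}g$ on $\Sigma$, so the right side is $B_i$. ∎

## B PROOFS OF COROLLARIES 1 AND 2

*Proof of Corollary 1.* Keep $\chi,S,O,\delta,\nu$ and $T$ from Appendix A. By compactness, we may restrict $\theta$ to a closed ball about $\theta_0$ on which $\nabla_\xi g(\theta,\cdot)\ne0$ on $S$ and $|g(\theta,\cdot)|\ge\delta/2$ on $K\setminus O$. Put $G=\mathbb E[\nabla_\theta L(\theta_0,\xi)]+B$. In the first two steps we assume the hypotheses of (ii) and take limits along an arbitrary sequence $(\kappa,\theta)\to(\infty,\theta_0)$.

*Step 1: the gate term at a moving parameter.* Define $T_\kappa$ using $u=a_\kappa(g(\theta,\cdot))$. We still have $u\to\mathbf 1\{g(\theta_0,\cdot)<0\}$ off $\Sigma$, so $T_\kappa(P)\to T(P)$ for polynomial $P$, exactly as before. Let
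$$Y_\theta=-\partial_a\Lambda\;\partial_{\theta_i}g\;p\,\frac{\nabla_\xi g}{\|\nabla_\xi g\|^2},\qquad\nu_\theta=\frac{\nabla_\xi g}{\|\nabla_\xi g\|},$$
both evaluated at $\theta$. They converge to $Y_{\theta_0}$ and $\nu$ uniformly on $[0,1]\times S$.

Choose a polynomial field $P$ within $\varepsilon$ of $Y_{\theta_0}+2\varepsilon\nu$. Then $(P-Y_{\theta_0})\cdot\nu\ge\varepsilon$. Hence eventually $(P-Y_\theta)\cdot\nu_\theta\ge0$, and so $T_\kappa(Y_\theta)\le T_\kappa(P)$. It follows that
$$\limsup T_\kappa(Y_\theta)\le T(Y_{\theta_0})+3\varepsilon\,\mathcal H^{m-1}(\Sigma\cap S).$$
The same argument applies to $-Y_\theta$, so $T_\kappa(Y_\theta)\to T(Y_{\theta_0})=B_i$. The integral over $K\setminus O$ is $O(\kappa e^{-\kappa\delta/2})$. Thus $\mathbb E[Z_\kappa(\theta,\xi)]\to B$.

*Step 2: the bulk term.* The chain rule gives $\nabla_\theta L_\kappa=\partial_\theta\Lambda(u,\theta,\xi)+Z_\kappa$. The first summand is uniformly bounded on $K$. By continuity of $\partial_\theta\Lambda$ and the matching of the branches, it tends to $\nabla_\theta L(\theta_0,\xi)$ on $K\setminus\Sigma$. Dominated convergence gives
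$$\mathbb E[\nabla_\theta L_\kappa(\theta,\xi)]\to G. \tag{7}$$

*Step 3: identification of $G$.* Under Assumption 1 alone, the affine choice $\Lambda=(1-a)L^++aL^-$ satisfies every hypothesis of (ii). For this choice, $F_\kappa(\theta)=\mathbb E[L_\kappa(\theta,\xi)]$ is $C^1$ with gradient $\mathbb E[\nabla_\theta L_\kappa]$, because $L_\kappa$ is $C^1$ and $K$ is compact. Given $\varepsilon>0$, (7) and the mean value inequality provide $\kappa_0$ and $r>0$ such that
$$|F_\kappa(\theta)-F_\kappa(\theta_0)-G\cdot(\theta-\theta_0)|\le\varepsilon\|\theta-\theta_0\|\qquad(\kappa\ge\kappa_0,\ \|\theta-\theta_0\|<r).$$
For each such $\theta$, the zeros of $g(\theta,\cdot)$ in $K$ lie in $O$, where its gradient is nonzero, so they form a null set. Hence $F_\kappa(\theta)\to F(\theta)$ by dominated convergence. Letting $\kappa\to\infty$ in the inequality proves (i), and (7) then proves (ii). ∎

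*Proof of Corollary 2.* By (3), $a_\kappa'(g)^2/\kappa=-u(1-u)\,a_\kappa'(g)$. Apply (6) with $w=-a(1-a)(\partial_a\Lambda)^2\|\nabla_\theta g\|^2$. ∎
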